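# THE BEST RANK-1 APPROXIMATION RATIO OF REAL SYMMETRIC TENSORS OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, the best rank-1 approximation ratio of the space of real symmetric tensors of order $m$ and dimension $n$ whenever $m\ge n^{13}$. The ratio is always at least
$$\beta_{m,n}=\left(\frac{(m-1)!}{n(n+2)\cdots(n+2m-4)}\right)^{1/2},$$
and we prove that it is at most $(4/\sqrt{\pi}+o(1))\beta_{m,n}$ as $m\to\infty$, uniformly for $n\le m^{1/13}$. The known upper bound from Gaussian tensors is therefore too large by a factor of order $\sqrt{n\ln m}$ in this range. The nearly extremal tensors are built from Gaussian beams with equally spaced focal points, and their overlaps are controlled by outer functions. As an application, we find the worst-case number of steps that the greedy rank-1 update algorithm needs to halve the residual, again up to an absolute constant and for $m\ge n^{13}$.

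**Key words.** symmetric tensor, best rank-1 approximation ratio, spectral norm, greedy algorithm, Gaussian beam, outer function

**AMS subject classifications.** 15A69, 15A60, 41A50, 26C05

## 1. Introduction

Let $\mathrm{Sym}^m(\mathbb R^n)$ be the space of real symmetric tensors of order $m$ and dimension $n$, with the Frobenius norm $\|\cdot\|$. A tensor $\mathcal A$ in this space defines a form $\mathcal Ax^m$ of degree $m$. A theorem of Banach [2], proved again by Zhang, Ling and Qi [13], states that
$$\mu(\mathcal A):=\max_{|x|=1}|\mathcal Ax^m|=\max_{|x^{(1)}|=\cdots=|x^{(m)}|=1}|\mathcal Ax^{(1)}\cdots x^{(m)}|.\tag{1}$$
Thus a best rank-1 approximation of $\mathcal A$ can be chosen symmetric, and its squared error is $\|\mathcal A\|^2-\mu(\mathcal A)^2$. How much of a tensor such an approximation must capture is measured by the *best rank-1 approximation ratio*
$$App(m,n):=\min\left\{\mu(\mathcal A)/\|\mathcal A\| : 0\ne\mathcal A\in \mathrm{Sym}^m(\mathbb R^n)\right\}.$$

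Qi [9] introduced this number, showed that it gives a convergence rate for the greedy rank-1 update algorithm, and asked for its value. In [13], identity (1) was used to obtain a positive lower bound for it from the corresponding bound for general tensors. That bound, $n^{-(m-1)/2}$, is attained by general tensors of order $m\ge3$ only for $n=1,2,4,8$; see [7].

Agrachev, Kozhasov and Uschmajew [1] proved that $App(m,2)=2^{-(m-1)/2}$ and $App(3,3)=1/\sqrt7$. For $m\ge3$ and $n\ge2$, Kozhasov and Tonelli-Cueto [6, Theorem 1.2] proved
$$2^{-m/2}\binom{m+n-1}{m}^{-1/2}\le App(m,n)\le 6\sqrt{n\ln m}\;2^{-m/2}\binom{m+\frac n2-1}{m}^{-1/2}.\tag{2}$$
Their upper bound comes from Gaussian harmonic forms. For fixed $n$ and large $m$, the two sides of (2) differ by a factor of order $m^{n/4}\sqrt{\ln m}$. More recently, Tkachev [12] obtained a lower bound for harmonic cubics that is attained by Cartan's isoparametric cubics.

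In this paper we reduce the gap in (2) to a factor below $2.26$ for all sufficiently large $m$ and all $n\le m^{1/13}$. The lower bound follows from (1) by a short averaging argument, and for harmonic cubics it agrees with the bound in [12]. The main contribution is the matching upper bound, which the standard constructions do not reach. Gaussian forms lead to the factor $\sqrt{n\ln m}$ in (2). The Chebyshev forms of [1] have the right dependence on $m$ for fixed $n$, but lose a factor exponential in $n$. Bounded holomorphic forms and bounded spherical harmonics, as in [11, 14], come with constants depending on the dimension. For holomorphic forms such a loss cannot be avoided; see Proposition 3.1.

The proof uses three older ideas. Gaussian beams and their Fock space calculus are classical [5, 10]. Equally spaced focal points occur in isoparametric families [8]. Truncation by outer functions is a standard tool in the theory of the disc algebra; see, e.g., [3]. To our knowledge, their combination below and the resulting dimension-free estimate are new.

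Section 2 states and proves the main theorem. Section 3 applies it to the greedy algorithm, gives a weaker estimate for arbitrary orders and dimensions, and compares the real and complex cases.

We use the following notation. The Euclidean norm of a vector is $|x|$, and $\sigma$ is the uniform probability measure on the unit sphere $S^{n-1}$. We identify a real or complex symmetric tensor with its form $f=\sum_{|\alpha|=m}f_\alpha x^\alpha$, so that
$$\|f\|^2=\sum_{|\alpha|=m}|f_\alpha|^2\,\frac{\alpha!}{m!}.\tag{3}$$
This norm is invariant under unitary changes of variables. The letter $i$ always denotes the imaginary unit.

## 2. The best rank-1 approximation ratio of a symmetric tensor space

For $m,n\ge2$, put
$$\beta_{m,n}^2:=\frac{(m-1)!}{n(n+2)\cdots(n+2m-4)}=2^{1-m}\,\frac{\Gamma(m)\,\Gamma(n/2)}{\Gamma(m-1+n/2)}.\tag{4}$$

**THEOREM 2.1.** (a) *For all $m,n\ge2$, we have $App(m,n)\ge\beta_{m,n}$.*

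(b) *For every $\varepsilon>0$ there is an $m_0$, depending only on $\varepsilon$, such that*
$$App(m,n)\le\left(\frac4{\sqrt\pi}+\varepsilon\right)\beta_{m,n}\qquad\text{whenever } n\ge2 \text{ and } m\ge\max\{m_0,n^{13}\}.$$

*In particular, there is an absolute constant $C$ such that $\beta_{m,n}\le App(m,n)\le C\beta_{m,n}$ whenever $n\ge2$ and $m\ge n^{13}$.*

The last assertion follows from (b), since only finitely many pairs satisfy $n^{13}\le m<m_0$.

We prove (a) in subsection 2.1. Subsection 2.2 introduces coordinates near a great circle. In subsection 2.3 we construct forms, called beams, whose moduli nearly form a partition of unity and whose leading coefficients add without cancellation. In subsection 2.4 we estimate the volume of the tube that these beams fill. In subsection 2.5 we add randomly rotated copies of the tube and damp each beam where it meets other copies.

### 2.1. Proof of the lower bound

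Let $g=\sum g_\alpha x^\alpha$ be a real form of degree $k$, and let $X$ be a standard Gaussian vector in $\mathbb R^n$. The terms of degree $k$ in the Hermite expansion of $g$ are $\sum g_\alpha \mathrm{He}_\alpha$. Hence $\mathbb E\,g(X)^2\ge\sum g_\alpha^2\alpha!=k!\,\|g\|^2$. Since $\mathbb E|X|^{2k}=n(n+2)\cdots(n+2k-2)$, we obtain
$$\int g^2\,d\sigma\ge\frac{k!}{n(n+2)\cdots(n+2k-2)}\,\|g\|^2.\tag{5}$$
Apply (5), with $k=m-1$, to the $n$ components of the vector $\mathcal Ax^{m-1}$. Their squared norms add up to $\|\mathcal A\|^2$. By (1), $|\mathcal Ax^{m-1}|\le\mu(\mathcal A)$ on the sphere. Therefore
$$\mu(\mathcal A)^2\ge\int|\mathcal Ax^{m-1}|^2d\sigma\ge\beta_{m,n}^2\|\mathcal A\|^2.\qquad\square$$

For $n=2$, the form $\mathrm{Re}(x_1+ix_2)^m$ gives equality. It remains to prove (b) for $n\ge3$.

### 2.2. Coordinates and parameters

In the rest of this section, $3\le n\le m^{1/13}$ and $m$ exceeds a suitable absolute constant. All $O$-constants are absolute, and $o(1)$ tends to zero as $m\to\infty$ uniformly in $n$ and in all other variables. Put $d=n-2$, $\ell=\ln m$, and
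$$\delta=\frac1{d\ell},\quad r=1-\delta,\quad R=d^{5/2}\ell^3,\quad L=\lceil d^6\ell^7\rceil,\quad K=\delta\sqrt m,\quad \nu=e^{-d\ell^2}.$$
The restriction on $n$ gives
$$d^{12}\ell^{18}/m=o(1).\tag{6}$$
The number $\nu$ bounds our truncation errors. It satisfies $m^{3d}\nu=o(1)$.

Write $x=(z,y)\in\mathbb C\times\mathbb R^d$, where $z=x_1+ix_2$. The points of the sphere with $z\ne0$ are
$$x(t,Y)=\frac{(e^{it},\,Y/\sqrt m)}{\sqrt{1+|Y|^2/m}},\qquad t\in\mathbb R/2\pi\mathbb Z,\quad Y\in\mathbb R^d.$$
Under $\sigma$, the vector $y$ is uniform on the unit ball of $\mathbb R^d$, and $t$ is uniform and independent of $y$. Consequently,
$$d\sigma=\frac1V\left(1+\frac{|Y|^2}m\right)^{-n/2}dY\,\frac{dt}{2\pi},\qquad V=\frac{(\pi m)^{d/2}}{\Gamma(n/2)}\le m^d.\tag{7}$$

For an entire function $h(W)=\sum h_\alpha W^\alpha$ on $\mathbb C^d$, define the Fock norm by
$$\|h\|_{\mathcal F}^2=\left(\frac2\pi\right)^d\int_{\mathbb C^d}|h(W)|^2e^{-2|W|^2}dW=\sum_\alpha|h_\alpha|^2\frac{\alpha!}{2^{|\alpha|}}.$$

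**LEMMA 2.1.** *Let $H(W,\zeta)=\sum h_{\alpha,q}W^\alpha\zeta^q$ be a polynomial all of whose terms satisfy $|\alpha|+q\le m$. Then*
$$[H](x):=z^mH(\sqrt m\,y/z,\ \bar z/z)$$
*is a complex form of degree $m$ in $x$. It satisfies*
$$\big|[H](x(t,Y))\big|=(1+|Y|^2/m)^{-m/2}\,\big|H(e^{-it}Y,e^{-2it})\big|\tag{8}$$
*and*
$$\|[H]\|^2\ge2^m\|H(\cdot,0)\|_{\mathcal F}^2.\tag{9}$$

*Proof.* Only (9) needs an argument. The variables $z/\sqrt2$, $\bar z/\sqrt2$, $y$ arise from $x$ by a unitary substitution, so monomials in them are orthogonal. Keep only the monomials that do not contain $\bar z$. By (3),
$$\|[H]\|^2\ge\sum_\alpha|h_{\alpha,0}|^2\,m^{|\alpha|}\,2^{m-|\alpha|}\,\frac{(m-|\alpha|)!\,\alpha!}{m!}.$$
Now use $m^{|\alpha|}(m-|\alpha|)!\ge m!$. $\square$

The size of $[H]$ on the sphere thus depends on the values of $H$ for $|\zeta|=1$, while its Frobenius norm is bounded below by the values at $\zeta=0$. This is what makes outer functions useful.

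### 2.3. A family of beams

For $a\in\mathbb R$, $W\in\mathbb C$ and $|\zeta|<1/r$, let
$$g_a(W,\zeta)=\sqrt{\frac{1-r^2}{8\pi}}\;\frac{1-\zeta}{1-r\zeta}\,\exp\left(\frac{-rW^2+i\delta aW-\frac\delta4(1-\zeta)a^2}{1-r\zeta}\right).$$
Put $\theta_j=\pi j/d$ and $s_j(t)=\sin(t-\theta_j)$ for $j=1,\dots,d$. For $a\in\mathbb R^d$ and $W\in\mathbb C^d$, let
$$G_a(W,\zeta)=\prod_{j=1}^dg_{a_j}(e^{i\theta_j}W_j,\ e^{2i\theta_j}\zeta).$$
Finally, let $\Omega=[-R,R]^d$. Its volume satisfies $|\Omega|\le m^d$.

**LEMMA 2.2.** (a) *For real $t$ and $Y$,*
$$e^{-|Y|^2/2}\big|G_a(e^{-it}Y,e^{-2it})\big|=\rho_{t,Y}(a):=\prod_{j=1}^d|s_j(t)|\sqrt{\frac{P_j}{2\pi}}\;e^{-P_j(Y_j-a_js_j(t))^2/2},$$
*where $P_j=P_j(t)\ge\delta/2$. In particular, $\rho_{t,Y}$ is a Gaussian probability density in $a$, unless some $s_j(t)$ vanishes, in which case $\rho_{t,Y}\equiv0$.*

(b) *All inner products $\langle G_a(\cdot,0),G_b(\cdot,0)\rangle_{\mathcal F}$ are positive, and*
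$$\Big\|\int_\Omega G_a(\cdot,0)\,da\Big\|_{\mathcal F}^2\ge(1-o(1))\,R^d\pi^{-d/2}.$$

*Proof.* Both statements factor over the coordinates, so we compute with $g_a$.

(a) Let $u=e^{-i\tau}$ with $\tau$ real, and let $\omega=(1+ru^2)/(1-ru^2)$. We have
$$\sin\tau=\frac{1-u^2}{2iu},\qquad \omega\sin\tau+i\cos\tau=\frac{i\delta u}{1-ru^2}.$$
Comparing the coefficients of $Y^2$, $aY$ and $a^2$ shows that the exponent in $g_a(uY,u^2)$ equals
$$\frac{Y^2}2-\frac\omega2(Y-a\sin\tau)^2+i\cos\tau\Big(aY-\frac{a^2}2\sin\tau\Big).$$
Here $P:=\mathrm{Re}\,\omega=(1-r^2)/|1-ru^2|^2\ge\delta/2$. Since $|1-u^2|=2|\sin\tau|$, the factor before the exponential has modulus $|\sin\tau|\sqrt{P/(2\pi)}$. Take $\tau=t-\theta_j$ in the $j$th coordinate.

(b) The rotations $W_j\mapsto e^{i\theta_j}W_j$ preserve the Fock inner product. With $W=\xi+i\chi$,
$$\begin{aligned}\langle g_a(\cdot,0),g_b(\cdot,0)\rangle_{\mathcal F}&=\frac{1-r^2}{4\pi^2}\,e^{-\delta(a^2+b^2)/4}\iint e^{-2(1+r)\xi^2-2\delta\chi^2+i\delta(a-b)\xi-\delta(a+b)\chi}\,d\xi\,d\chi\\&=\frac{\sqrt{1-r^2}}{8\pi}\exp\left(-\frac{\delta(a-b)^2}{4(1+r)}\right).\end{aligned}\tag{10}$$
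As a function of $a-b$, this is $(1+r)/(4\sqrt\pi)$ times the density of a centered normal variable $X$ of variance $2(1+r)/\delta\le4/\delta$. Its integral over $[-R,R]^2$ is therefore
$$\frac{1+r}{4\sqrt\pi}\,\mathbb E(2R-|X|)_+\ge\frac R{\sqrt\pi}\Big(1-\frac\delta2\Big)\Big(1-\frac1{R\sqrt\delta}\Big).$$
Raise this to the power $d$, and note that $d\delta=o(1)$ and $d/(R\sqrt\delta)=o(1)$. $\square$

We next replace $G_a$ by a polynomial. Let $G_a^L$ be the sum of those terms $c_{\alpha,q}W^\alpha\zeta^q$ in the Taylor series of $G_a$ for which $|\alpha|+2q\le L$. By (6), $L\le m/2$.

**LEMMA 2.3.** *For all $a\in\Omega$ and all real $t$ and $Y$,*
$$\big|[G_a^L](x(t,Y))\big|\le(1+o(1))\rho_{t,Y}(a)+\nu,\tag{11}$$
$$\|G_a(\cdot,0)-G_a^L(\cdot,0)\|_{\mathcal F}\le\nu.\tag{12}$$

*Proof.* First consider one coordinate, with $Y$ real and $|u|=r^{-1/4}$. Put $D=|1-ru^2|$. Then $D\ge1-\sqrt r\ge\delta/2$ and $|u|^2\le\sqrt2$, so $|1-u^2|\le D+\delta|u|^2\le4D$. The factor before the exponential in $g_a(uY,u^2)$ thus has modulus at most $4/\sqrt{8\pi}<1$. Since $\mathrm{Re}\frac{1+ru^2}{1-ru^2}=\delta/D^2$, the real part of the exponent is at most
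$$\frac{Y^2}2-\frac{\delta Y^2}{2D^2}+\frac{\delta|a||u||Y|}D+\delta a^2\le\frac{Y^2}2+2\delta a^2.$$

Return to $d$ coordinates and write $G_a(uY,u^2)=\sum_kQ_k(Y)u^k$. The polynomial $Q_k$ has degree at most $k$, and $G_a^L(uY,u^2)$ is the sum over $k\le L$. For $a\in\Omega$ we have $\delta|a|^2\le d^5\ell^5$. Cauchy's estimate now gives
$$|Q_k(Y)|\le\exp\left(\tfrac12|Y|^2+2d^5\ell^5-\tfrac14\delta k\right).\tag{13}$$
Let $\Lambda=d^6\ell^9$. We prove (11) in two cases.

*Case 1.* $|Y|^2\le\Lambda$. By (6),
$$(1+|Y|^2/m)^{-m/2}\le e^{-|Y|^2/2+\Lambda^2/(4m)}=(1+o(1))e^{-|Y|^2/2}.$$
By (13) and $\delta L\ge d^5\ell^6$,
$$e^{-|Y|^2/2}\sum_{k>L}|Q_k(Y)|\le\frac4\delta\exp\left(2d^5\ell^5-\tfrac14d^5\ell^6\right)\le\frac\nu2.$$
So (11) follows from (8) and Lemma 2.2(a).

*Case 2.* $|Y|^2>\Lambda$. By (13), $|Q_k|\le M:=\exp(\frac12+2d^5\ell^5)$ on the unit ball. Chebyshev's bound for the growth of a polynomial, applied on the line through $0$ and $Y$, gives $|Q_k(Y)|\le M(2|Y|)^L$ for $k\le L$. The function $s\mapsto(2s)^L(1+s^2/m)^{-m/2}$ decreases when $s^2(1-L/m)>L$, and hence for $s^2\ge\Lambda$. Its value at $s^2=\Lambda$ is at most $e^{L\ell-\Lambda/4}$. The left side of (11) is therefore at most
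$$(L+1)\,M\,e^{L\ell-\Lambda/4}\le\nu.$$

For (12), the Gaussian integral used in (10) gives, in one coordinate,
$$\|g_a(r^{-1/4}\,\cdot\,,0)\|_{\mathcal F}^2=\frac{1-r^2}{8\pi\sqrt\delta}\exp\Big(\frac{\delta a^2}{2\sqrt r}\Big)\le e^{\delta a^2}.$$
Homogeneous parts of different degrees are orthogonal in the Fock norm. Hence the square of the left side of (12) is at most $r^{L/2}e^{\delta|a|^2}\le\exp(d^5\ell^5-\frac12d^5\ell^6)\le\nu^2$. $\square$

### 2.4. The tube filled by the beams

The beam with index $a$ is concentrated near the curve
$$\gamma_a(t)=x\big(t,(a_1s_1(t),\dots,a_ds_d(t))\big).$$
Note that $\gamma_a(t+\pi)=-\gamma_a(t)$. Radial projection onto the sphere is 1-Lipschitz outside the open unit ball, and $|a|\le R\sqrt d=o(\sqrt m)$ on $\Omega$. Thus, for $a\in\Omega$,
$$|\gamma_a'(t)|\le2,\qquad|x(t,Y)-\gamma_a(t)|^2\le\frac1m\sum_j(Y_j-a_js_j(t))^2.\tag{14}$$
Using the Euclidean distance, define
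$$T=\{\gamma_a(t):a\in\Omega,\ t\in\mathbb R\},\qquad\Phi(x)=e^{-K\,\mathrm{dist}(x,T)}.$$
The function $\Phi$ is even and equals 1 on $T$, and $\ln\Phi$ is $K$-Lipschitz.

The cross-section of $T$ at $t$ is a box with sides $2R|s_j(t)|$. Its $j$th side collapses at the focal point $t=\theta_j$. Because these points are equally spaced,
$$\prod_{j=1}^d2|s_j(t)|=2|\sin(dt)|.\tag{15}$$
The mean of (15) is $4/\pi$ for every $d$. This is why our final constant does not depend on the dimension.

**LEMMA 2.4.** *We have $\displaystyle\int\Phi\,d\sigma\le\Big(\frac4\pi+o(1)\Big)\frac{R^d}V$.*

*Proof.* The set where $\Phi\le\nu$ contributes at most $\nu=o(R^d/V)$. Let $x$ be any other point of the sphere. Then
$$\Delta:=\mathrm{dist}(x,T)<d\ell^2/K=d^2\ell^3/\sqrt m=o(1).$$
Both $x$ and a nearest point $x(t',Y')\in T$ therefore lie in the part of the sphere where $|y|\le\frac12$. On this part, the maps $x\mapsto z/|z|$ and $x\mapsto y/|z|$ are Lipschitz with constants 3 and 2, respectively. Writing $x=x(t,Y)$, we get $|s_j(t)-s_j(t')|\le3\Delta$ and $|Y-Y'|\le2\sqrt m\,\Delta$. Since $|Y_j'|\le R|s_j(t')|$,
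$$\sum_j\big(|Y_j|-R|s_j(t)|\big)_+\le2\sqrt{dm}\,\Delta+3dR\Delta\le3\sqrt{dm}\,\Delta.$$
It follows that
$$\Phi(x)\le\prod_j\exp\Big(-\frac\delta{3\sqrt d}\big(|Y_j|-R|s_j(t)|\big)_+\Big).$$
Integrating by means of (7), we obtain
$$\int\Phi\,d\sigma\le\nu+\frac{R^d}V\int_0^{2\pi}\prod_j\big(2|s_j(t)|+\eta\big)\frac{dt}{2\pi},\qquad\eta=\frac{6\sqrt d}{\delta R}=\frac6{d\ell^2}.\tag{16}$$

Fix $t$, and let $\theta_{j_0}$ be a focal point nearest to $t$ modulo $\pi$. The $k$th nearest of the remaining focal points is at distance at least $k\pi/(2d)$ from $t$, so for that point $2|s_j(t)|\ge2k/d$. Therefore
$$\prod_{j\ne j_0}\Big(1+\frac\eta{2|s_j(t)|}\Big)\le\exp\Big(\frac{\eta d}2(1+\ln d)\Big)=1+o(1).$$
By (15), we also have $\prod_{j\ne j_0}2|s_j(t)|=|\sin(dt)|/|s_{j_0}(t)|\le d$. The product in (16) is thus at most $(1+o(1))(2|\sin(dt)|+\eta d)$. Since $\eta d=o(1)$, the lemma follows. $\square$

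### 2.5. Proof of the upper bound

Let
$$N=\Big\lceil\frac{\pi V}{4R^d}\Big\rceil\le m^d.$$
Take independent Haar distributed orthogonal matrices $U_1,\dots,U_N$, and put
$$S(x)=\sum_{p=1}^N\Phi(U_px).$$
This function counts, in a smoothed sense, the rotated tubes that contain $x$. It is positive and even, and $\ln S$ is $K$-Lipschitz.

*Step 1. Damping factors.* For $1\le p\le N$ and $a\in\Omega$, let
$$\varphi_{p,a}(t)=\ln S(U_p^{-1}\gamma_a(t)).$$
This function is nonnegative, because the $p$th summand of $S$ equals 1 at this point. It is $\pi$-periodic and, by (14), $2K$-Lipschitz. Define the outer function
$$\Psi_{p,a}(\zeta)=\exp\left(-\int_0^{2\pi}\frac{e^{-2i\tau}+\zeta}{e^{-2i\tau}-\zeta}\,\varphi_{p,a}(\tau)\,\frac{d\tau}{2\pi}\right),\qquad|\zeta|<1.$$
Then $-\ln|\Psi_{p,a}|$ is the Poisson integral of $\varphi_{p,a}$, regarded as a function of $e^{-2it}$. In particular $|\Psi_{p,a}|\le1$, so all Taylor coefficients of $\Psi_{p,a}$ have modulus at most 1.

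Put $\kappa=1-m^{-2/3}$, and let $b_{p,a}$ be the Taylor polynomial of degree $\lfloor m/2\rfloor$ of $\zeta\mapsto\Psi_{p,a}(\kappa\zeta)$. On the unit circle the remainder is at most $\kappa^{m/2}/(1-\kappa)\le\nu$. The Poisson kernel at radius $\kappa$ has first absolute moment $O(m^{-2/3}\ell)$, and $Km^{-2/3}\ell=o(1)$. Hence
$$|b_{p,a}(e^{-2it})|\le(1+o(1))\,e^{-\varphi_{p,a}(t)}+\nu.\tag{17}$$

At the origin,
$$b_{p,a}(0)=\exp\Big(-\int_0^{2\pi}\varphi_{p,a}(t)\frac{dt}{2\pi}\Big)\in(0,1].$$
For $p'\ne p$, the point $U_{p'}U_p^{-1}\gamma_a(t)$ has distribution $\sigma$. Lemma 2.4 and the choice of $N$ give
$$\mathbb E\,S(U_p^{-1}\gamma_a(t))=1+(N-1)\int\Phi\,d\sigma\le2+o(1).$$
Applying Jensen's inequality to the exponential and then to the logarithm, we obtain
$$w_p(a):=\mathbb E\,b_{p,a}(0)\ge\tfrac12-o(1).\tag{18}$$

Now define
$$H_p(W,\zeta)=\int_\Omega b_{p,a}(\zeta)\,G_a^L(W,\zeta)\,da,\qquad F_p=[H_p].$$
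The coefficients of the integrand are continuous in $a$ and in $U_1,\dots,U_N$. Every term of $H_p$ satisfies $|\alpha|+q\le L+m/2\le m$. So $F_p$ is a form of degree $m$ by Lemma 2.1.

*Step 2. The maximum on the sphere.* We claim that, for every choice of $U_1,\dots,U_N$,
$$\sum_{p=1}^N|F_p(U_px)|\le1+o(1)\qquad\text{for all }x\in S^{n-1}.\tag{19}$$
By continuity, we may assume that no $U_px$ has $z=0$. Fix $p$ and write $U_px=x(t,Y)$. By (11) and (17),
$$|F_p(U_px)|\le(1+o(1))\int_\Omega e^{-\varphi_{p,a}(t)}\rho_{t,Y}(a)\,da+O(|\Omega|\nu).\tag{20}$$

For $a\in\Omega$, put $\Delta_a=|U_px-\gamma_a(t)|$ and $Z=(Y_j-a_js_j(t))_{j=1}^d$. The Lipschitz property of $\ln S$ gives $e^{-\varphi_{p,a}(t)}\le e^{K\Delta_a}/S(x)$. Since $\gamma_a(t)\in T$, we also have $1\le e^{K\Delta_a}\Phi(U_px)$. Finally, $K\Delta_a\le\delta|Z|$ by (14). Together these give
$$e^{-\varphi_{p,a}(t)}\le\frac{\Phi(U_px)}{S(x)}\,e^{2\delta|Z|}.\tag{21}$$

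If $\rho_{t,Y}\not\equiv0$, then under this density the coordinates of $Z$ are independent centered Gaussians of variance at most $2/\delta$. From $2\delta|Z|\le\ell^{-1/2}+\ell^{1/2}\delta^2|Z|^2$ we get
$$\int_{\mathbb R^d}e^{2\delta|Z|}\rho_{t,Y}(a)\,da\le e^{1/\sqrt\ell}\,(1-4\delta\sqrt\ell)^{-d/2}=1+o(1),$$
because $d\delta\sqrt\ell=\ell^{-1/2}$. The bound is trivial if $\rho_{t,Y}\equiv0$. By (20) and (21),
$$|F_p(U_px)|\le(1+o(1))\frac{\Phi(U_px)}{S(x)}+O(|\Omega|\nu).$$
The fractions add up to 1, and $N|\Omega|\nu\le m^{2d}\nu=o(1)$. This proves (19).

*Step 3. The Frobenius norm.* By (9) and the convexity of the squared Fock norm,
$$2^{-m}\,\mathbb E\|F_p\|^2\ge\Big\|\int_\Omega w_p(a)\,G_a^L(\cdot,0)\,da\Big\|_{\mathcal F}^2.$$
By (12), replacing $G_a^L$ by $G_a$ changes the norm on the right by at most $|\Omega|\nu=o(1)$. After this replacement all inner products are positive, by Lemma 2.2(b), so we may replace $w_p$ by its lower bound (18). As $R^d\pi^{-d/2}\ge1$, the additive error can be absorbed, and we get
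$$\mathbb E\|F_p\|^2\ge\Big(\frac14-o(1)\Big)\,2^mR^d\pi^{-d/2}.\tag{22}$$

*Step 4. The tensor.* Let $\epsilon_1,\dots,\epsilon_N$ be uniform on the unit circle, independent of each other and of the matrices $U_p$. Consider the real form
$$f(x)=\mathrm{Re}\sum_{p=1}^N\epsilon_pF_p(U_px).$$
By (19), $\mu(f)\le1+o(1)$ for every outcome. The $2N$ random variables $\epsilon_p,\bar\epsilon_p$ are orthonormal. Hence (22) and (7) give
$$\mathbb E\|f\|^2=\frac12\sum_p\mathbb E\|F_p\|^2\ge\Big(\frac\pi{16}-o(1)\Big)\,2^{m-1}\,\frac{m^{d/2}}{\Gamma(n/2)}.$$
On the other hand, (4) and the inequality $(\ln\Gamma)'(s)<\ln s$ give
$$\beta_{m,n}^{-2}=2^{m-1}\frac{\Gamma(m+d/2)}{\Gamma(m)\Gamma(n/2)}\le2^{m-1}\frac{(m+d/2)^{d/2}}{\Gamma(n/2)}\le e^{d^2/(4m)}\,2^{m-1}\frac{m^{d/2}}{\Gamma(n/2)}.$$
Some outcome therefore satisfies both
$$\mu(f)\le1+o(1)\qquad\text{and}\qquad\|f\|^2\ge\Big(\frac\pi{16}-o(1)\Big)\beta_{m,n}^{-2}.$$
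This proves Theorem 2.1(b). $\square$

## 3. The greedy rank-1 update algorithm and related estimates

The greedy algorithm starts from $\mathcal A_0=\mathcal A$. At step $k$ it chooses a unit vector $x_k$ such that $\lambda_k:=\mathcal A_kx_k^m$ satisfies $|\lambda_k|=\mu(\mathcal A_k)$, and sets $\mathcal A_{k+1}=\mathcal A_k-\lambda_kx_k^{\otimes m}$. By (1), each step subtracts a best rank-1 approximation. Bounding the number of steps was the motivation for studying the ratio in [9, 13].

**THEOREM 3.1.** *For $m,n\ge2$ and every $\mathcal A\in\mathrm{Sym}^m(\mathbb R^n)$, we have $\|\mathcal A_k\|\le\frac12\|\mathcal A\|$ as soon as $k\ge(\ln4)\,\beta_{m,n}^{-2}$. If $m\ge n^{13}$, there is a nonzero $\mathcal A$ for which every run of the algorithm needs at least $c\,\beta_{m,n}^{-2}$ steps to achieve this, where $c>0$ is an absolute constant.*

*Proof.* Theorem 2.1(a) gives
$$\|\mathcal A_{k+1}\|^2=\|\mathcal A_k\|^2-\lambda_k^2\le(1-\beta_{m,n}^2)\|\mathcal A_k\|^2,$$
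which proves the first assertion. For the second, use Theorem 2.1 to choose $\mathcal A$ with $\|\mathcal A\|=1$ and $\mu(\mathcal A)\le C\beta_{m,n}$. The identity above shows that $\sum_j\lambda_j^2\le1$. If $\|\mathcal A_k\|\le\frac12$, then
$$\tfrac12\le\langle\mathcal A,\mathcal A-\mathcal A_k\rangle=\sum_{j<k}\lambda_j\,\mathcal Ax_j^m\le C\beta_{m,n}\sqrt k.$$
So we can take $c=1/(4C^2)$. $\square$

*Remark 3.1.* By duality, $1/App(m,n)$ is the largest ratio of the nuclear norm to the Frobenius norm on $\mathrm{Sym}^m(\mathbb R^n)$; see [4]. Theorem 2.1 thus also determines this quantity up to an absolute constant when $m\ge n^{13}$.

Without a restriction on the order, we have the following weaker estimate.

**THEOREM 3.2.** *There is an absolute constant $C'$ such that, for all $m\ge3$ and $n\ge2$,*
$$\beta_{m,n}\le App(m,n)\le C'\sqrt{k\ln k}\;\beta_{m,n},\qquad k=\min\{m,n\}.$$

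*Proof.* By Theorem 2.1, only the upper bound for $m<n^{13}$ remains. In that case $\ln m\le13\ln k$, and the right side of (2) equals
$$6\,\beta_{m,n}\sqrt{\frac{nm\ln m}{n+2m-2}}\le6\,\beta_{m,n}\sqrt{13\,k\ln k}.\qquad\square$$

For $m\ge n$, the constant in (5) for forms of degree $m$ is at least $\beta_{m,n}^2/3$. Theorem 2.1 therefore says that, for $m\ge n^{13}$, bounding the maximum of a real form by its root mean square already gives the right ratio up to an absolute constant. Over $\mathbb C$ this fails at every order. The mean of $|\mathcal Ax^m|^2$ over the complex unit sphere is $\binom{m+n-1}m^{-1}\|\mathcal A\|^2$, and the following elementary bound holds.

**PROPOSITION 3.1.** *For $m,n\ge2$ and $\mathcal A\in\mathrm{Sym}^m(\mathbb C^n)$,*
$$\max_{x\in\mathbb C^n,\ |x|=1}|\mathcal Ax^m|^2\ge\frac{n-1}e\binom{m+n-1}m^{-1}\|\mathcal A\|^2.$$

*Proof.* Normalize the maximum to be 1, and let $x,v$ be orthonormal. The polynomial $\tau\mapsto\mathcal A(x+\tau v)^m$ is bounded by $\sqrt e$ on $|\tau|=m^{-1/2}$. Cauchy's estimate gives $|\mathcal Ax^{m-1}v|^2\le e/m$. Maximizing over $v$, we get
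$$|\mathcal Ax^{m-1}|^2-|\mathcal Ax^m|^2\le e/m.$$
The mean of the left side over the complex sphere is
$$\left[\binom{m+n-2}{m-1}^{-1}-\binom{m+n-1}m^{-1}\right]\|\mathcal A\|^2=\frac{n-1}m\binom{m+n-1}m^{-1}\|\mathcal A\|^2.\qquad\square$$

**Final remark.** Two questions are not settled here. First, we do not know whether $App(m,n)/\beta_{m,n}$ has a limit as $m\to\infty$ for fixed $n\ge3$. Theorem 2.1 places all of its limit points in $[1,4/\sqrt\pi]$. Second, we do not know whether this quotient is bounded over all pairs $(m,n)$. The exponent 13 comes from (6) and has not been optimized, but the construction needs forms that concentrate on thin tubes, and it does not apply when the dimension is much larger than the order.
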